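# A SHORT CONVERGENCE PROOF FOR THE ACCELERATED HYBRID STEEPEST DESCENT METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The accelerated hybrid steepest descent method (AHSDM) of Slavakis, Yamada and Ono minimizes the sum of a convex loss with $L$-Lipschitz gradient and a non-smooth convex loss over the fixed-point set of an affine mapping on $\mathbb{R}^D$, whose linear part is symmetric with spectrum in $[0,1]$. This paper gives an elementary proof of its convergence theorem: if the associated variational inequality is solvable, the iterates converge to a solution for every averaging parameter $\alpha\in[1/2,1)$ and step size $\lambda\in(0,2(1-\alpha)/L)$. The recursion is taken with the memory term that appears in the journal version of the method. The proof compares two runs of the algorithm through one quadratic inequality and then extracts one subsequence. It needs no matrix square root, preconditioned metric, or theory of averaged or maximally monotone operators. The same inequality gives $o(1/n)$ rates for the squared residuals, and convergence over a larger parameter range.

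***Index Terms***— Composite optimization, hybrid steepest descent method, variational-inequality problem, Lyapunov function.

## 1. INTRODUCTION

Let $\mathcal{X}:=\mathbb{R}^D$, and let $f,g:\mathcal{X}\to\mathbb{R}\cup\{+\infty\}$ be convex, proper and lower semicontinuous, with $f$ differentiable on $\mathcal{X}$ and $\nabla f$ Lipschitz continuous with constant $L>0$. The task of interest is

$$\min_{\mathbf{x}\in\operatorname{Fix}T}\ f(\mathbf{x})+g(\mathbf{x})\,,\tag{1}$$

where the affine constraint is given as the fixed-point set of an affine mapping $T\mathbf{x}=\mathbf{Q}\mathbf{x}+\boldsymbol{\pi}$, with $\mathbf{Q}$ symmetric and $\mathbf{0}\preceq\mathbf{Q}\preceq\mathbf{I}$. The *accelerated hybrid steepest descent method (AHSDM)* [10] is a constant-step descendant of Yamada's method [12] for this task. Its main guarantee, [10, Thm. 14], is that the iterates converge to a solution of the variational inequality associated with (1) when $\alpha\in[1/2,1)$ and $0<\lambda<2(1-\alpha)/L$. Existence of such a solution is implicit there and is assumed explicitly here.

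The original proof, in [9], builds a dual sequence from the square root of $\mathbf{I}-\mathbf{Q}$ and establishes Fejér monotonicity in a weighted product space. A second route starts from the fact that, for $\alpha=1/2$, the recursion is that of PG-EXTRA [8], which is an instance of the Condat–Vũ method [3, 11]; see [7] for a recent account. This reduction is quick to state, but it passes the work to a general theorem. That theorem rests on a non-diagonal preconditioner, the Baillon–Haddad theorem, averagedness of the forward-backward operator in the new metric, and the Krasnosel'skiĭ–Mann theorem. Direct Lyapunov analyses that allow larger steps appear in [1, 4], with more elaborate estimates.

The closest argument is Malitsky's [5]. He rewrites the primal-dual hybrid gradient method for linear constraints in terms of running averages, which removes the square root, and he works with Euclidean distances and the cosine law. His basic scheme corresponds to $\alpha=1/2$ and $f=0$, and he also treats a smooth term as an extension. His Lyapunov function contains objective values and a growing penalty. Rate estimates then identify the cluster points, and an Opial-type lemma concludes.

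This paper retains running sums, which are already present in [8], and Malitsky's use of the cosine law. Its Lyapunov function is a fixed quadratic: the squared Euclidean distance between two iterates, plus a squared seminorm of the difference of their running sums. One step of AHSDM is tested against the difference of the new iterates. Three of the four resulting terms are evaluated exactly by the cosine law, and the fourth is bounded by convexity (Lemma 7). No objective values are tracked, no auxiliary constants are tuned, and no convergence theorem is quoted. Like its predecessors, the argument is of Lyapunov type and ends with the standard Fejér step of recentering at a cluster point [2, Ch. 5]. Its contribution is economy.

The complete proof occupies Secs. 2 and 3.1. Sec. 3.2 draws two by-products, and Sec. 4 tests the hypotheses on scalar examples.

## 2. AFFINE MAPPINGS AND THE VARIATIONAL INEQUALITY

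The Euclidean inner product and norm are written $\langle\cdot\mid\cdot\rangle$ and $\|\cdot\|$, and $\operatorname{Prox}_{\lambda g}(\mathbf{u})$ is the minimizer of $\lambda g+\frac12\|\cdot-\mathbf{u}\|^2$. Throughout, $\lambda>0$, $\alpha\in(0,1)$ and $\beta:=1-\alpha$.

**Assumption 1.** $T\mathbf{x}=\mathbf{Q}\mathbf{x}+\boldsymbol{\pi}$, where $\mathbf{Q}^\top=\mathbf{Q}$, $\mathbf{0}\preceq\mathbf{Q}\preceq\mathbf{I}$, and $\operatorname{Fix}T\neq\emptyset$.

**Definition 2.** A point $\mathbf{z}\in\operatorname{Fix}T$ solves $\mathrm{VIP}(\nabla f+\partial g,\operatorname{Fix}T)$, or *VIP* for short, if some $\boldsymbol{\xi}\in\partial g(\mathbf{z})$ satisfies $\langle\mathbf{y}-\mathbf{z}\mid\nabla f(\mathbf{z})+\boldsymbol{\xi}\rangle\geq0$ for all $\mathbf{y}\in\operatorname{Fix}T$.

By convexity, every such point solves (1).

Both VIP and the algorithm of Sec. 3 commute with translations of $\mathcal{X}$. In all proofs the origin is therefore placed at a fixed point of $T$, so that

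$$T=\mathbf{I}-\mathbf{A}\,,\qquad\operatorname{Fix}T=\ker\mathbf{A}\,,\qquad\text{where }\mathbf{A}:=\mathbf{I}-\mathbf{Q}\,.$$

Since $\mathbf{0}\preceq\mathbf{A}\preceq\mathbf{I}$, the seminorm $\|\mathbf{u}\|_{\mathbf{A}}:=\langle\mathbf{A}\mathbf{u}\mid\mathbf{u}\rangle^{1/2}$ obeys $\|\mathbf{A}\mathbf{u}\|\leq\|\mathbf{u}\|_{\mathbf{A}}\leq\|\mathbf{u}\|$. It is unchanged by adding a vector of $\ker\mathbf{A}$, and it is a norm on $\operatorname{ran}\mathbf{A}=(\ker\mathbf{A})^\perp$.

Only the following textbook properties of $g$ and $f$ are needed.

**Fact 3** ([2, 6]).

(i) $\mathbf{p}=\operatorname{Prox}_{\lambda g}(\mathbf{u})$ iff $\mathbf{u}-\mathbf{p}\in\lambda\partial g(\mathbf{p})$. If also $\mathbf{p}'=\operatorname{Prox}_{\lambda g}(\mathbf{u}')$, adding the two subgradient inequalities gives $\|\mathbf{p}-\mathbf{p}'\|^2\leq\langle\mathbf{u}-\mathbf{u}'\mid\mathbf{p}-\mathbf{p}'\rangle$. In particular, $\operatorname{Prox}_{\lambda g}$ is continuous.

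(ii) $0\leq f(\mathbf{u}+\mathbf{e})-f(\mathbf{u})-\langle\nabla f(\mathbf{u})\mid\mathbf{e}\rangle\leq\frac L2\|\mathbf{e}\|^2$ for all $\mathbf{u},\mathbf{e}\in\mathcal{X}$.

**Lemma 4.** A point $\mathbf{z}$ solves VIP iff, for some $\mathbf{t}\in\mathcal{X}$,

$$\mathbf{A}\mathbf{z}=\mathbf{0}\quad\text{and}\quad\mathbf{z}=\operatorname{Prox}_{\lambda g}\big(\mathbf{z}-\lambda\nabla f(\mathbf{z})-\beta\mathbf{A}\mathbf{t}\big)\,.\tag{2}$$

Such a pair $(\mathbf{z},\mathbf{t})$ is called *stationary*.

*Proof.* For $\mathbf{z}\in\ker\mathbf{A}$, the vector $\mathbf{y}-\mathbf{z}$ of Definition 2 ranges over the subspace $\ker\mathbf{A}$. The inequality there thus means that $\nabla f(\mathbf{z})+\boldsymbol{\xi}\in\operatorname{ran}\mathbf{A}$, *i.e.*, $\lambda\boldsymbol{\xi}=-\lambda\nabla f(\mathbf{z})-\beta\mathbf{A}\mathbf{t}$ for some $\mathbf{t}$. Now apply Fact 3(i). ∎

## 3. ALGORITHM, CONVERGENCE PROOF AND RATES

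Let $T_\alpha:=\alpha T+(1-\alpha)\operatorname{Id}$.

**Algorithm 1** (AHSDM [9, (13)]). Choose any $\mathbf{x}_0\in\mathcal{X}$, set $\mathbf{x}_{1/2}:=T_\alpha\mathbf{x}_0-\lambda\nabla f(\mathbf{x}_0)$, and for $n=0,1,\ldots$ compute

$$\mathbf{x}_{n+1}:=\operatorname{Prox}_{\lambda g}(\mathbf{x}_{n+1/2})\,,\tag{3a}$$

$$\mathbf{x}_{n+3/2}:=\mathbf{x}_{n+1/2}-[T_\alpha\mathbf{x}_n-\lambda\nabla f(\mathbf{x}_n)]+[T\mathbf{x}_{n+1}-\lambda\nabla f(\mathbf{x}_{n+1})]\,.\tag{3b}$$

**Theorem 5.** Let Assumption 1 hold and let VIP have a solution. If $\alpha\in[1/2,1)$ and $\lambda\in(0,2(1-\alpha)/L)$, then the sequence $(\mathbf{x}_n)$ of Algorithm 1 converges to a solution of VIP.

**Remark 6.** Theorem 5 is [10, Thm. 14], with three points of comparison.

(i) Display (6) of [10] omits the memory term $\mathbf{x}_{n+1/2}-[T_\alpha\mathbf{x}_n-\lambda\nabla f(\mathbf{x}_n)]$ from (3b). If its equations are imposed for every $n$, subtracting (6a) from (6c) gives (3b), so Theorem 5 covers any sequence that satisfies them. If they are instead applied alternately, the claim is false (Sec. 4.1). Algorithm 1 is the recursion analyzed in [9], to which [10] refers for its proofs.

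(ii) Solvability of VIP costs no generality, because the conclusion implies it.

(iii) The closed-graph hypothesis on $\partial g$ in [10] is not needed.

### 3.1. Proof of convergence

Let $\mathbf{s}_0:=\mathbf{0}$ and $\mathbf{s}_n:=\mathbf{x}_1+\cdots+\mathbf{x}_n$. Since $T=T_\alpha-\beta\mathbf{A}$, each application of (3b) adds $-\beta\mathbf{A}\mathbf{x}_{n+1}$ to the memory term, which starts at zero. Hence

$$\mathbf{x}_{n+1/2}=\mathbf{x}_n-\lambda\nabla f(\mathbf{x}_n)-\mathbf{A}(\alpha\mathbf{x}_n+\beta\mathbf{s}_n)\,.\tag{4}$$

Thus $(\mathbf{x}_{n+1},\mathbf{s}_{n+1})$ is the *successor* of $(\mathbf{x}_n,\mathbf{s}_n)$, where the successor $(\mathbf{x}^+,\mathbf{s}^+)$ of any pair $(\mathbf{x},\mathbf{s})\in\mathcal{X}^2$ is

$$\mathbf{x}^+:=\operatorname{Prox}_{\lambda g}\big(\mathbf{x}-\lambda\nabla f(\mathbf{x})-\mathbf{A}(\alpha\mathbf{x}+\beta\mathbf{s})\big)\,,\qquad\mathbf{s}^+:=\mathbf{s}+\mathbf{x}^+\,.\tag{5}$$

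Differences of pairs are measured by

$$E(\mathbf{a},\mathbf{b}):=\|\mathbf{a}\|^2+\beta\|\mathbf{b}\|_{\mathbf{A}}^2\,.$$

**Lemma 7.** For any two pairs, let $(\mathbf{a},\mathbf{b}):=(\mathbf{x},\mathbf{s})-(\mathbf{y},\mathbf{t})$, let $(\mathbf{a}^+,\mathbf{b}^+)$ be the difference of their successors, and let $\mathbf{d}:=\mathbf{a}^+-\mathbf{a}$. Then

$$E(\mathbf{a},\mathbf{b})-E(\mathbf{a}^+,\mathbf{b}^+)\geq\big(1-\tfrac{\lambda L}{2}\big)\|\mathbf{d}\|^2-\alpha\|\mathbf{d}\|_{\mathbf{A}}^2+\alpha\|\mathbf{a}\|_{\mathbf{A}}^2+(2\alpha-1)\|\mathbf{a}^+\|_{\mathbf{A}}^2\,.\tag{6}$$

*Proof.* Put $\mathbf{h}:=\nabla f(\mathbf{x})-\nabla f(\mathbf{y})$. Fact 3(i), applied to (5), gives

$$\langle\mathbf{d}+\alpha\mathbf{A}\mathbf{a}+\beta\mathbf{A}\mathbf{b}+\lambda\mathbf{h}\mid\mathbf{a}^+\rangle\leq0\,.\tag{7}$$

Because $\mathbf{b}^+=\mathbf{b}+\mathbf{a}^+$, the cosine law evaluates the first three terms:

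$$\begin{aligned}
2\langle\mathbf{d}\mid\mathbf{a}^+\rangle&=\|\mathbf{a}^+\|^2-\|\mathbf{a}\|^2+\|\mathbf{d}\|^2\,,\\
2\langle\mathbf{A}\mathbf{a}\mid\mathbf{a}^+\rangle&=\|\mathbf{a}\|_{\mathbf{A}}^2+\|\mathbf{a}^+\|_{\mathbf{A}}^2-\|\mathbf{d}\|_{\mathbf{A}}^2\,,\\
2\langle\mathbf{A}\mathbf{b}\mid\mathbf{a}^+\rangle&=\|\mathbf{b}^+\|_{\mathbf{A}}^2-\|\mathbf{b}\|_{\mathbf{A}}^2-\|\mathbf{a}^+\|_{\mathbf{A}}^2\,.
\end{aligned}$$

For the fourth, put $\mathbf{e}:=\mathbf{d}/2$. By Fact 3(ii),

$$\begin{aligned}
f(\mathbf{x})-\langle\nabla f(\mathbf{x})\mid\mathbf{a}+\mathbf{e}\rangle&\leq f(\mathbf{y}-\mathbf{e})\leq f(\mathbf{y})-\langle\nabla f(\mathbf{y})\mid\mathbf{e}\rangle+\tfrac L2\|\mathbf{e}\|^2\,,\\
f(\mathbf{y})+\langle\nabla f(\mathbf{y})\mid\mathbf{a}+\mathbf{e}\rangle&\leq f(\mathbf{x}+\mathbf{e})\leq f(\mathbf{x})+\langle\nabla f(\mathbf{x})\mid\mathbf{e}\rangle+\tfrac L2\|\mathbf{e}\|^2\,.
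\end{aligned}$$

Adding these gives $\langle\mathbf{h}\mid\mathbf{a}+2\mathbf{e}\rangle\geq-L\|\mathbf{e}\|^2$, *i.e.*, $2\langle\mathbf{h}\mid\mathbf{a}^+\rangle\geq-\frac L2\|\mathbf{d}\|^2$. Substituting the four relations into (7) yields (6). ∎

The two-sided bound on $f$ used above is the familiar device behind cocoercivity (*cf.* [6, Thm. 2.1.5]).

*Proof of Theorem 5.* By hypothesis, $\delta:=1-\alpha-\lambda L/2>0$ and $2\alpha-1\geq0$. Since $\|\mathbf{d}\|_{\mathbf{A}}\leq\|\mathbf{d}\|$, the right-hand side of (6) is at least $\delta\|\mathbf{d}\|^2+\alpha\|\mathbf{a}\|_{\mathbf{A}}^2$.

Let $(\mathbf{z},\mathbf{t})$ be any stationary pair; one exists by Lemma 4. Its successor is $(\mathbf{z},\mathbf{t}+\mathbf{z})$, and $\|\cdot\|_{\mathbf{A}}$ ignores $\mathbf{z}\in\ker\mathbf{A}$. Applying Lemma 7 to $(\mathbf{x}_n,\mathbf{s}_n)$ and $(\mathbf{z},\mathbf{t})$ therefore shows that $E_n:=E(\mathbf{x}_n-\mathbf{z},\mathbf{s}_n-\mathbf{t})$ satisfies

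$$E_{n+1}+\delta\|\mathbf{x}_{n+1}-\mathbf{x}_n\|^2+\alpha\|\mathbf{x}_n\|_{\mathbf{A}}^2\leq E_n\,.\tag{8}$$

Hence $(E_n)$ is bounded, $\mathbf{x}_{n+1}-\mathbf{x}_n\to\mathbf{0}$, and $\mathbf{A}\mathbf{x}_n\to\mathbf{0}$.

Let $\bar{\mathbf{s}}_n$ be the orthogonal projection of $\mathbf{s}_n$ onto $\operatorname{ran}\mathbf{A}$, where $\|\cdot\|_{\mathbf{A}}$ is a norm. The sequence $(\mathbf{x}_n,\bar{\mathbf{s}}_n)$ is bounded, so a subsequence converges to some $(\mathbf{x}_*,\mathbf{t}_*)$. Then $\mathbf{A}\mathbf{x}_*=\mathbf{0}$. Since $\mathbf{A}\mathbf{s}_n=\mathbf{A}\bar{\mathbf{s}}_n$ and $\mathbf{x}_{n+1}-\mathbf{x}_n\to\mathbf{0}$, passing to the limit in (3a) and (4) shows that $(\mathbf{x}_*,\mathbf{t}_*)$ is stationary.

Now take $(\mathbf{z},\mathbf{t}):=(\mathbf{x}_*,\mathbf{t}_*)$ in (8). Then $(E_n)$ is non-increasing and tends to zero along the subsequence, so $\|\mathbf{x}_n-\mathbf{x}_*\|^2\leq E_n\to0$. By Lemma 4, $\mathbf{x}_*$ solves VIP. ∎

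### 3.2. Rates and larger steps

Nothing in this subsection is needed for Theorem 5. The first result contains the rates of [10, Thms. 15 and 16], because $\mathbf{I}-\mathbf{Q}$ and its square root have the same range. For PG-EXTRA, last-iterate $o(1/n)$ rates were obtained in [7, App. A] through Krasnosel'skiĭ–Mann theory.

**Theorem 8.** Under the hypotheses of Theorem 5, with $\mathbf{x}_*:=\lim\mathbf{x}_n$, there are $\boldsymbol{\xi}_{n+1}\in\partial g(\mathbf{x}_{n+1})$ and $\mathbf{w}_n\in\operatorname{ran}(\mathbf{I}-\mathbf{Q})$ such that each of

$$\|\mathbf{x}_{n+1}-\mathbf{x}_*\|_{\mathbf{A}}^2\,,\qquad\|\mathbf{w}_n+\lambda[\nabla f(\mathbf{x}_n)+\boldsymbol{\xi}_{n+1}]\|^2\,,\qquad\|(\operatorname{Id}-T)\mathbf{x}_{n+1}\|^2$$

is summable and $o(1/n)$.

*Proof.* Let

$$\Delta_n:=E(\mathbf{x}_{n+1}-\mathbf{x}_n,\mathbf{s}_{n+1}-\mathbf{s}_n)=\|\mathbf{x}_{n+1}-\mathbf{x}_n\|^2+\beta\|\mathbf{x}_{n+1}\|_{\mathbf{A}}^2\,.$$

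This sequence is summable by (8). It is non-increasing by Lemma 7, applied to two consecutive pairs. Hence $\frac n2\Delta_n\leq\sum_{k\geq n/2}\Delta_k\to0$.

Take $\boldsymbol{\xi}_{n+1}:=(\mathbf{x}_{n+1/2}-\mathbf{x}_{n+1})/\lambda$, which lies in $\partial g(\mathbf{x}_{n+1})$ by Fact 3(i), and $\mathbf{w}_n:=\mathbf{A}(\alpha\mathbf{x}_n+\beta\mathbf{s}_n)$. By (4), the three quantities equal $\|\mathbf{x}_{n+1}\|_{\mathbf{A}}^2$, $\|\mathbf{x}_n-\mathbf{x}_{n+1}\|^2$ and $\|\mathbf{A}\mathbf{x}_{n+1}\|^2$. Each is at most $\Delta_n/\beta$. ∎

Keeping the terms discarded in (8) enlarges the parameter range. Large-step results of this kind are known for PG-EXTRA [4], and for the Chambolle–Pock method [1], whose condition $\theta>1/2$ corresponds to $\alpha>1/3$ under $\theta=\alpha/\beta$.

**Theorem 9.** Let Assumption 1 hold and let VIP have a solution. If $\alpha\in(1/3,1)$, $\lambda>0$ and

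$$2\lambda L+(1+\alpha)\|\mathbf{I}-\mathbf{Q}\|<4\,,\tag{9}$$

where the norm is spectral, then $(\mathbf{x}_n)$ converges to a solution of VIP.

*Proof.* Let $\tilde E(\mathbf{a},\mathbf{b}):=E(\mathbf{a},\mathbf{b})-\frac\beta2\|\mathbf{a}\|_{\mathbf{A}}^2$, so that $E/2\leq\tilde E\leq E$. By the parallelogram law, (6) is equivalent to

$$\tilde E(\mathbf{a},\mathbf{b})-\tilde E(\mathbf{a}^+,\mathbf{b}^+)\geq\big(1-\tfrac{\lambda L}{2}\big)\|\mathbf{d}\|^2-\tfrac{1+\alpha}{4}\|\mathbf{d}\|_{\mathbf{A}}^2+\tfrac{3\alpha-1}{4}\|\mathbf{a}+\mathbf{a}^+\|_{\mathbf{A}}^2\,.$$

By (9), the first two terms on the right sum to at least a positive multiple of $\|\mathbf{d}\|^2$. For each stationary pair, $\tilde E(\mathbf{x}_n-\mathbf{z},\mathbf{s}_n-\mathbf{t})$ is therefore non-increasing. Moreover, $\mathbf{x}_{n+1}-\mathbf{x}_n\to\mathbf{0}$ and $\mathbf{A}(\mathbf{x}_n+\mathbf{x}_{n+1})\to\mathbf{0}$, so $\mathbf{A}\mathbf{x}_n\to\mathbf{0}$. The last two paragraphs of the proof of Theorem 5 now apply with $\tilde E$ in place of $E$, using $E\leq2\tilde E$. ∎

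## 4. SCALAR TESTS

Here $\mathcal{X}=\mathbb{R}$ and $g=0$, so that $x_{n+1}=x_{n+1/2}$.

### 4.1. The memory term and solvability

Let $f(x)=x$, for which any $L>0$ is admissible. With $T=0$, the only solution of VIP is $0$. The memoryless step $x_{n+2}=Tx_{n+1}-\lambda f'(x_{n+1})$ returns $-\lambda$ every time it is applied. A scheme that applies it infinitely often therefore cannot converge to the solution.

With the same $f$ and $T=\operatorname{Id}$, VIP has no solution, and Algorithm 1 produces the divergent sequence $x_n=x_0-n\lambda$. Solvability thus does not follow from the other hypotheses.

### 4.2. Sharpness of the step-size bound

Let $f(x)=Lx^2/2$ and $Tx=(1-\mu)x$ with $\mu\in(0,1]$, so that VIP has the unique solution $0$. Suppose that (9) fails, *i.e.*, $2\lambda L+(1+\alpha)\mu\geq4$. Then $q:=1-\alpha\mu-\lambda L\leq-1+\beta\mu/2<0$, and Algorithm 1 reads

$$x_1=qx_0\,,\qquad x_{n+2}=(2-\mu-\lambda L)x_{n+1}-qx_n\,.$$

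The characteristic polynomial takes the value $4-(1+\alpha)\mu-2\lambda L\leq0$ at $-1$. It thus has real roots $r\leq-1$ and $r'=q/r\neq0$, and

$$x_{n+1}-r'x_n=r^n\,r'(r-1)\,x_0\,.$$

For $x_0\neq0$ this does not tend to zero, so neither does $x_n$. Hence the step-size bound (9) cannot be relaxed in general.
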